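# Localized impulse solutions of every fractional order in the complex Ginzburg–Landau equation with linear gain and generic nonlinear dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact localized solutions of the cubic complex fractional Ginzburg–Landau (CFGL) equation on the line, with dissipative diffusion coefficient $P$ and nonlinear coefficient $Q$. We assume that the linear gain is positive, that $q=Q/P$ is not real, and that $\operatorname{Re}q/|\operatorname{Im}q|$ avoids a discrete set depending only on the order. For every order $0<\alpha\le2$ we then construct infinitely many standing impulses, of arbitrarily small height and arbitrarily large mass. In particular, the threshold $\alpha=1/2$ for ground states does not restrict impulses. For real diffusion and saturating nonlinearity, the first two assumptions are also necessary. We do not know whether the discrete set is empty.

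## 1. Introduction

Localized waves in media with long-range interactions are studied in optics and in models of neural tissue. Power-law coupling of oscillators leads formally to a Ginzburg–Landau equation with a Riesz derivative [1]. Mvogo *et al.* [2] obtained such an equation from a Hindmarsh–Rose network. Starting from a pulse of the classical equation, they computed localized impulses over short times, for orders between $1.7$ and $1.92$. It is natural to ask whether exact impulses exist, how far the order can be lowered, and whether impulses have to be short.

For $\alpha=2$ there is the explicit chirped pulse [3,4]. Further pulses have been studied near the Schrödinger limit [5,6], and standing waves have been obtained by perturbing ground states [7]. For $\alpha<2$, dissipative solitons have been explored numerically [2,8]. When $Q/P$ is real and negative, the fractional ground state is an impulse, but it exists only for $\alpha>1/2$ [9]. We know of no published existence proof for $\alpha<2$ and non-real $Q/P$.

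Our aim is to show that there is no threshold in the order. For each $0<\alpha\le2$, positive gain, and each non-real ratio $Q/P$ outside a discrete family of rays, we construct infinitely many impulses. The ratio need not be close to any special value. Each impulse is a long flat plateau, bounded by two fronts, with an interference pattern at its centre. The impulses arise because a front weakly reflects the wave that it carries. We prove that this reflection does not vanish and then use a winding number, so its asymptotic size is never needed.

Section 2 presents the model and the necessary conditions. In Section 3 we derive exact equations for two counter-propagating envelopes. In Section 4 we solve them up to a jump, find zeros of the jump, and reconstruct the impulses (Theorems 1 and 2). Section 5 concludes.

## 2. The complex fractional Ginzburg–Landau model

Let $|D|^\alpha$ be the Fourier multiplier $|\xi|^\alpha$, with $0<\alpha\le2$. We consider
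$$\partial_t\Psi=\gamma\Psi-P|D|^\alpha\Psi-Q|\Psi|^2\Psi,\qquad x\in\mathbb R,\qquad P_r>0.\tag{1}$$
Subscripts $r$ and $i$ denote real and imaginary parts. In [2] the coefficient $P$ is real.

An *impulse* is a solution $\Psi=e^{i\Omega t}\Phi(x)$ with $\Omega\in\mathbb R$, $0\ne\Phi\in C^1$ and
$$|\Phi(x)|+|\Phi'(x)|\le C(1+|x|)^{-1-\alpha}.\tag{2}$$
Its profile satisfies
$$P|D|^\alpha\Phi+Q|\Phi|^2\Phi=(\gamma-i\Omega)\Phi.\tag{3}$$

Suppose that $P>0$ and $Q_r\ge0$, and put $\mathcal D=\||D|^{\alpha/2}\Phi\|_2^2>0$. Pairing (3) with $\Phi$ gives
$$P\mathcal D+Q\|\Phi\|_4^4=(\gamma-i\Omega)\|\Phi\|_2^2,$$
so $\gamma_r>0$. If $Q_i=0$, then $\gamma-i\Omega$ is real. Each term of (3) is integrable, so we may pair it with the bounded function $x\Phi'+\Phi/2$. This gives $\frac\alpha2P\mathcal D+\frac14Q\|\Phi\|_4^4=0$, which is impossible.

Finally, if $\Phi$ decays exponentially, then (3) makes both $\hat\Phi$ and $|\xi|^\alpha\hat\Phi$ analytic on $\mathbb R$. For $\alpha<2$ this forces $\Phi=0$. We have proved the following.

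**Proposition 1.** *If $P>0$ and $Q_r\ge0$, an impulse can exist only when $\gamma_r>0$ and $Q_i\ne0$. If $\alpha<2$, no impulse decays exponentially.*

From now on, $\gamma_r>0$ and $q=Q/P$ is not real. After conjugating (1) if necessary, $q_i<0$. Put
$$\beta=\frac{q_r}{2|q_i|},\qquad \nu=\frac12+i\beta,$$
so that $q=-2i|q_i|\nu$. For small $m>0$ there are unique $k>0$ and $\Omega\in\mathbb R$ with $\gamma-i\Omega=k^\alpha P(1-i\alpha\nu m)$. Moreover $k^\alpha\to\gamma_r/P_r$ as $m\to0$. The substitution $\Phi(x)=(\alpha k^\alpha/(2|q_i|))^{1/2}u(kx)$ turns (3) into
$$(|D|^\alpha-1)u=-i\alpha\nu(m-|u|^2)u.\tag{4}$$
We seek pairs $(m,u)$ with $m$ small.

## 3. Equations of motion for the envelopes

To use complex parameters, we treat $u$ and $\bar u$ as independent. Let $0<\operatorname{Re}\nu<1$ and set
$$\nu_1=\nu,\quad\nu_2=1-\nu,\quad\sigma_1=1,\quad\sigma_2=-1,\quad e_j(x)=e^{i\sigma_jx}.$$
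We consider
$$(|D|^\alpha-1)u_j=-i\sigma_j\alpha N_j(u),\qquad N_j(u)=\nu_j(m-u_1u_2)u_j.\tag{5}$$
For $\operatorname{Re}\nu=1/2$, real $m$ and $u_2=\bar u_1$, this is (4).

Define a real even kernel $K$ by
$$\frac{\alpha}{|\xi|^\alpha-1}=\frac2{\xi^2-1}+\hat K(\xi).$$
The poles at $\pm1$ cancel. The $n$th derivative of $\hat K-\hat K(0)$ is $O(|\xi|^{\alpha-n})$ at zero, and that of $\hat K$ is $O(|\xi|^{-\alpha-n})$ at infinity. A dyadic decomposition therefore gives
$$K\in L^1,\qquad |K(x)|\le C|x|^{-1-\alpha}\quad(|x|\ge1).\tag{6}$$

For $Z=(A_1,A_2,B_1,B_2)$ put
$$U_j(Z,x)=A_je_j+B_j\bar e_j,\qquad \mathcal F(N,x)=(\bar e_1N_1,\ \bar e_2N_2,\ -e_1N_1,\ -e_2N_2).$$
We replace (5) by
$$Z'=\mathcal F(N,x),\qquad N=N(u),\qquad u_j=U_j(Z,x)-i\sigma_jK*N_j.\tag{7}$$
Along a solution, $U_j'=i\sigma_j(A_je_j-B_j\bar e_j)$ and $U_j''+U_j=2i\sigma_jN_j$. Hence, if $Z$ is bounded and $N$ is integrable, the Fourier transform of (5) holds for $\xi\ne\pm1$.

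Let $f(Z,x)=\mathcal F(N(U(Z,x)),x)$. Its mean $\bar f$ over a period in $x$ defines the averaged system
$$A_j'=\nu_jA_j(m-a-2b),\qquad B_j'=-\nu_jB_j(m-b-2a),\tag{8}$$
where $a=A_1A_2$ and $b=B_1B_2$. Let $g(Z,x)$ be the primitive in $x$ of $f-\bar f$ that has mean zero. With $Z=Y+g(Y,x)$, the differential equation in (7) becomes
$$Y'=\bar f(Y)+\mathcal R,\qquad \mathcal R=(I+Dg)^{-1}\big[\mathcal F(N,x)-f(Y,x)-Dg\,\bar f(Y)\big].\tag{9}$$

We use three symmetries.

- The gauge $e^{\phi J}$ multiplies $A_j$ and $B_j$ by $e^{\sigma_j\phi}$. It commutes with $f$, $\bar f$ and $g$.
- Let $T_\delta$ multiply $B_j$ by $e^{-2i\sigma_j\delta}$. If $Y$ solves (9), so does $T_\delta Y(\cdot+\delta)$, with $N_j$ replaced by $\bar e_j(\delta)N_j(\cdot+\delta)$.
- Let $\Sigma(A_j,B_j)=(e^{-2i\sigma_j\ell}B_j,\ e^{2i\sigma_j\ell}A_j)$. Then $f(\Sigma Z,2\ell-x)=-\Sigma f(Z,x)$, so $g(\Sigma Z,2\ell-x)=\Sigma g(Z,x)$.

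By the last symmetry, $\Sigma Y(\ell)=Y(\ell)$ implies $\Sigma Z(\ell)=Z(\ell)$, which means $U_j'(\ell)=0$. To find solutions even about $\ell$, we therefore work on $(-\infty,\ell]$ with this boundary condition. In convolutions, $N$ is extended evenly about $\ell$.

System (8) has two explicit families of solutions. The *front* is
$$Y^f=(h^{\nu_1},h^{\nu_2},0,0),\qquad h(x)=\frac{m}{1-e^{-m(x+z)}},\qquad h'=h(m-h).$$
For $m=0$ we take $h=1/(x+z)$. The argument of $h$ is continuous in $x$ and tends to $\arg m$ as $x\to+\infty$, or to $0$ if $m=0$. The *core* $Y^c$ is
$$A_j=\Big(\frac m{1+e^{m(x-\ell)}}\Big)^{\nu_j},\qquad B_j=e^{2i\sigma_j\ell}e^{\nu_jm(x-\ell)}A_j.$$
It satisfies $a+b=m$ and the boundary condition. The right end of the front and the left end of the core both approach the *plateau* $(m^{\nu_1},m^{\nu_2},0,0)$, at which $f$ vanishes.

## 4. The matching scheme

We join the front to the core and allow a jump at $x=0$, following Lin's method [10]. The estimates are made uniform down to $m=0$.

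Let $\nu$ range over a compact subset of the strip $0<\operatorname{Re}\nu<1$. Choose $0<\theta\le1/10$ with $\operatorname{Re}(\nu_je^{\pm i\theta})>0$ on this set, and fix any $\eta\in(0,\pi/4]$. Let $z_0$ and $L_0$ be large.

We call $(m,z,\ell)$ *admissible* if $|z|\ge z_0$, $L:=|m|\ell\ge L_0$, and one of the following holds:

- **(I)** $m\ge0$, $\ \eta\le\arg z\le\pi-\eta$, and $m|z|\le4$;
- **(II)** $|\arg m|\le\theta$ and $|mz-i\pi|\le1/2$.

We allow $\ell=\infty$. In that case we set $L=\infty$, even for $m=0$, and work on $\mathbb R$. Constants $c,C>0$ do not depend on the admissible parameters.

Put
$$\omega(x)=|m|+\frac1{|z|+|x|}\le\frac5{|z|},\qquad |Z|_x=\sum_j\omega(x)^{-\operatorname{Re}\nu_j}(|A_j|+|B_j|),$$
and use the same weights for $u$ and $N$. In both regimes $|x+z|\asymp|x|+|z|$. Also $m(x+z)$ stays a fixed distance from the nonzero points of $2\pi i\mathbb Z$. Since $h-m=he^{-m(x+z)}$, we obtain, with $x_\pm=\max(\pm x,0)$,
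$$\log h=\log\omega-mx_-+O(1),\qquad \log(h-m)=\log\omega-mx_++O(1).\tag{10}$$

We also have
$$|K|*\omega^p\le C\omega^p\qquad(0\le p\le1).\tag{11}$$
Indeed, $\omega(x')\le C\omega(x)$ unless $|x|\ge2|z|$ and $|x'|\le|x|/2$. On that region, (6) bounds the contribution of $(|z|+|x'|)^{-p}$ by $C|x|^{-p-\alpha}\log|x|$. The even extension of $\omega$ about $\ell$ is $\max(\omega(x),\omega(2\ell-x))$, so it satisfies (11) as well.

Let $Y^0$ equal $Y^f$ for $x\le\ell/3$ and $Y^c$ for $x\ge2\ell/3$. In between, interpolate with a fixed smooth cutoff in $x/\ell$. We look for
$$Y=e^{\phi J}(Y^0+y),\qquad \phi(x)=\int_0^x\lambda(y),\qquad \lambda(y)=\nu_2A_2^0y_{A_1}-\nu_1A_1^0y_{A_2}.\tag{12}$$
The factor $e^{\phi J}$ absorbs the neutral gauge mode.

The correction $y$ lies in a Banach space $\mathcal X$ of functions that are absolutely continuous on each side of $0$. Its elements satisfy $y_{A_j}(0\pm)=0$ and, if $\ell<\infty$, $\Sigma y(\ell)=y(\ell)$. The norms for corrections and for right-hand sides are
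$$\|y\|=\sup_x|y|_x+\int(\omega|y|_x+|y'|_x)\,dx,\qquad \|G\|_*=\int|G|_x\,dx.$$
For $x\ne0$, equation (9) reads
$$\mathcal Ly=\mathcal E+\mathcal Q(y)+e^{-\phi J}\mathcal R,\tag{13}$$
where
$$\mathcal Ly=y'-D\bar f(Y^0)y+\lambda(y)JY^0,\qquad \mathcal E=\bar f(Y^0)-(Y^0)',$$
and $\mathcal Q$ collects the quadratic and cubic terms.

On $[\ell/3,2\ell/3]$, both profiles are within $Ce^{-cL}$ of the plateau in $|\cdot|_x$, and $\omega\asymp|m|$. Thus $\|\mathcal E\|_*\le Ce^{-cL}$. For $\|y\|\le1$ we have $|\mathcal Q(y)|_x\le C\omega|y|_x^2$, so $\|\mathcal Q(y)\|_*\le C\|y\|^2$.

### 4.1. Solvability of the scheme

We show that $\mathcal L$ has a uniformly bounded inverse and that $\mathcal R$ is small.

**The front operator.** With $Y^f$ in place of $Y^0$, our choice of $\lambda$ makes $\mathcal Ly=0$ diagonal:
$$y_{A_j}'=[\nu_j(m-h)-h]y_{A_j},\qquad y_{B_j}'=-\nu_j(m-2h)y_{B_j}.$$
The solutions are $h^{\nu_j}(h-m)$ and $[h(h-m)]^{-\nu_j}$. By (10), their weighted sizes are comparable to
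$$\omega\, e^{-(\operatorname{Re}m)x_+-\operatorname{Re}(\nu_jm)x_-}\qquad\text{and}\qquad\omega^{-3\operatorname{Re}\nu_j}e^{\operatorname{Re}(\nu_jm)|x|}.$$
For $|x_1|\le|x_2|$,
$$\frac{\omega(x_2)}{\omega(x_1)}\le\frac{|z|+|x_1|}{|z|+|x_2|}\big(1+|m|(|x_2|-|x_1|)\big).$$
Hence, moving away from $0$, the first solution decays and the second grows, at uniform exponential rates in $\tau(x)=\int_0^x\omega$.

To solve $\mathcal Ly=G$, integrate the $A$ equations outwards from $0$ and the $B$ equations inwards from $\pm\infty$. This gives the unique solution of finite norm, and
$$|y|_x\le C\int e^{-c|\tau(x)-\tau(x')|}|G|_{x'}\,dx'.$$
Therefore $\|y\|\le C\|G\|_*$.

**The core operator.** Now use $Y^c$ on $(-\infty,\ell]$, with the constant weight $|m|$ and with no jump or condition at $0$. The limiting exponents at $-\infty$ are $-m,-m,\nu_1m,\nu_2m$. There are two decaying solutions and two boundary conditions, so the operator is Fredholm of index zero.

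Let $y$ be in its kernel, and put $\varphi=\int_{-\infty}^x\lambda(y)$. Then $\tilde y=y+\varphi JY^c$ solves the linearization of (8), tends to zero at $-\infty$, and satisfies the boundary condition. Let $\dot a,\dot b$ be the corresponding variations of $a,b$. They obey a closed linear system. From $(a+b)'=(a-b)(m-a-b)$ we get
$$(\dot a+\dot b)'=(b-a)(\dot a+\dot b).$$
Since $b-a\to-m$ at $-\infty$, decay forces $\dot a+\dot b=0$. The boundary condition gives $\dot a(\ell)=\dot b(\ell)$, so $\dot a=\dot b=0$ everywhere.

Each component of $\tilde y$ is now a constant multiple of that of $Y^c$. The limit at $-\infty$ and the boundary condition make these constants zero. Thus $y=-\varphi JY^c$ and $\varphi'=-a\varphi$. As $\varphi(-\infty)=0$, we conclude that $y=0$.

After translation and rescaling, this operator depends only on $(\nu,\arg m)$, and does so continuously. Its inverse is therefore uniformly bounded.

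**Patching.** Call the two inverses $\mathcal T_1$ and $\mathcal T_2$. For finite $\ell$, take $\chi_1^2+\chi_2^2=1$, with $\chi_1=1$ for $x\le\ell/3$, $\chi_1=0$ for $x\ge2\ell/3$, and $|\chi_i'|\le C\omega/L$. On the support of $\chi_i$, the coefficients of $\mathcal L$ differ from those of the corresponding model by $O(\omega e^{-cL})$ in the weighted norm. Hence $\sum_i\chi_i\mathcal T_i\chi_i$ is a left and right inverse of $\mathcal L$ up to $O(1/L)$. This gives $\|\mathcal L^{-1}\|\le C$ for large $L_0$.

**The remainder.** Let $\|y\|\le1$. Then $|\phi|+|Y|_x\le C$. On such sets $f,\bar f,g$ and their derivatives in $Y$ are $O(\omega)$ in the weighted norm. Put $\rho(x)=\sup_{x'}|f(Y(x),x')|_x$. By (10), gauge invariance, and the vanishing of $f$ on the plateau,
$$\rho\le C\big(\omega e^{-c|mx|}+|m|e^{-c|m|(\ell-x)}+\omega|y|_x\big).$$
The middle term is absent if $\ell=\infty$. It follows that $\int\omega\rho\le C/|z|$. Also $|g|_x+|\bar f|_x\le C\rho$.

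By (11), the last two equations of (7) define a contraction for $N$ on the ball $\sup|N|_x\le1$. Its fixed point satisfies
$$|N|_x\le C\omega,\qquad |N|_x\le C\rho+C|z|^{-1}|K*N|_x.$$
Fubini's theorem and (11) with $p=1-\operatorname{Re}\nu_j$ give $\int\omega|K*N|_x\le C\int\omega|N|_x$. Applying these inequalities to the iterates starting at zero yields $\int\omega|N|_x\le C/|z|$. Finally, $|\mathcal R|_x\le C\omega(\rho+|K*N|_x)$, so
$$\|\mathcal R\|_*\le C/|z|,\qquad |\mathcal R|_x\le C\omega/|z|.\tag{14}$$

All these maps are holomorphic in $y$, so Cauchy's estimates give the corresponding Lipschitz bounds. Thus (13) is a contraction on a ball $\|y\|\le\varrho$ of fixed small radius. Its unique solution there satisfies
$$\|y\|\le C(|z|^{-1}+e^{-cL})\le\varrho/4.\tag{15}$$
We define the *jump* by
$$F_j(m,z,\ell)=y_{B_j}(0+)-y_{B_j}(0-).$$
It satisfies $|F_j|\le1$.

**Dependence on parameters.** Near a given parameter value, freeze $\omega$ and divide the components by $\omega^{\nu_j}$. The fixed-point map is then locally bounded and pointwise holomorphic in the parameters listed in Proposition 2 below. So the map and its fixed point are holomorphic.

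For continuity, take a convergent sequence of admissible parameters, allowing $m\to0$ and $\ell\to\infty$. By (13), the corrections are locally equi-Lipschitz on each side of $0$. The functions $K*N$ are equicontinuous, since $K\in L^1$. A subsequence therefore converges locally. By dominated convergence and Fatou's lemma, its limit solves the limiting problem and has norm at most $\varrho$. Uniqueness identifies the limit.

If $\operatorname{Re}\nu=1/2$, $m>0$ and $mz-i\pi$ is real, then $h>0$. In that case, conjugating and exchanging the indices $1,2$ preserves the problem, and hence its solution. We have proved the following.

**Proposition 2.** *The jump is continuous in the admissible parameters $(m,z,\ell)$, including at $m=0$ and $\ell=\infty$. In the interiors of the respective regions, the solution and the jump are holomorphic in $(m,z)$ in regime (II), in $z$ in regime (I), and in $(z,\nu)$ when $m=0$. If $\operatorname{Re}\nu=1/2$, $m>0$ and $mz-i\pi\in\mathbb R$, then $u_2=\bar u_1$ and $F_2=\bar F_1$.*

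### 4.2. Existence results

#### 4.2.1. Nonvanishing of the jump in the inner limit

Put $S(z,\nu)=F(0,z,\infty)\in\mathbb C^2$. By (15) and uniqueness, its values for large imaginary $z$ do not depend on the choices made above. Define
$$\mathcal Z=\{\nu:\ S(ir,\nu)=0\text{ for all large }r\}.$$
The function $S$ plays the role of a Stokes constant for an inner equation, as in [11,12]. We show by positivity that $1/2\notin\mathcal Z$. Sign arguments have been used for a similar purpose in ordinary differential equations [13].

Take $\nu=1/2$, and suppose that $1/2\in\mathcal Z$. Then $S(\cdot,1/2)$ vanishes on the whole sector, and each $Y(\cdot\,;z)$ is a $C^1$ solution on $\mathbb R$. Set
$$v_j=e^{i\pi/4}\bar e_ju_j,\qquad G_j=v_1v_2v_j,\qquad \hat G_j(s;z)=\frac1{2\pi}\int e^{-isx}G_j\,dx.$$
Here $v_j\in L^3$ and $G_j\in L^1$.

For $z=ir$, the transformation
$$Y(x)\mapsto-i\overline{Y(-x)},\qquad N(x)\mapsto i\overline{N(-x)},\qquad\phi(x)\mapsto\overline{\phi(-x)}$$
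preserves the problem. Hence $v_j(x)=\overline{v_j(-x)}$, and $\hat G_j(s;ir)$ is real. The estimates of Section 4.1 give $v_j=(r-ix)^{-1/2}(1+O(1/r))$ uniformly in $x$. Therefore
$$\hat G_j(s;ir)=\frac{s_+^{1/2}e^{-sr}}{\Gamma(3/2)}+O(r^{-3/2})\qquad\text{uniformly in }s.\tag{16}$$

**Translates stay in the family.** Let $A_j$ denote the components of $Y(\cdot\,;z)$. For small real $\delta$, put
$$\tilde z=\frac1{A_1(\delta)A_2(\delta)},\qquad\psi=\frac12\log\frac{A_1(\delta)}{A_2(\delta)}.$$
We claim that the solution $Y^\sharp=e^{-\psi J}T_\delta Y(\cdot+\delta;z)$ equals $Y(\cdot\,;\tilde z)$.

Its $A$ components at $0$ are $\tilde z^{-1/2}$. We can write $Y^\sharp=e^{\phi^\sharp J}(Y^f_{\tilde z}+y^\sharp)$, with
$$\phi^\sharp=\phi(\cdot+\delta)-\psi,\qquad y^\sharp=T_\delta y(\cdot+\delta)+Y^f_{z+\delta}-Y^f_{\tilde z}.$$
Let $\lambda$, $h$ and the norms now refer to $\tilde z$. Then
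$$\|y^\sharp\|\le\|y\|+O(\delta),\qquad\phi^\sharp(0)=O(\delta),\qquad\|\lambda(y^\sharp)-(\phi^\sharp)'\|_{L^1}=O(\delta).$$
To restore the form (12), replace $\phi^\sharp$ by $\phi^\sharp+\vartheta$, and $y^\sharp$ by $e^{-\vartheta J}(Y^f_{\tilde z}+y^\sharp)-Y^f_{\tilde z}$. We need
$$\vartheta'+h\vartheta=\lambda(y^\sharp)-(\phi^\sharp)'+O\big(\omega|\vartheta|(|\vartheta|+|y^\sharp|_x)\big),\qquad\vartheta(0)=-\phi^\sharp(0).$$
The homogeneous solution $1/(x+\tilde z)$ decays exponentially in $|\tau|$. For large $|z|$, a contraction therefore gives a solution with
$$\sup|\vartheta|+\int(\omega|\vartheta|+|\vartheta'|)=O(\delta).$$
The new correction lies in $\mathcal X$ and has norm less than $\varrho$. Uniqueness proves the claim.

**The sign of the spectrum.** The claim gives $e^{is\delta}\hat G_j(s;z)=e^{\sigma_j\psi}\hat G_j(s;\tilde z)$. By (8), (14) and (15),
$$A_j'(0)/A_j(0)=-1/(2z)+O(|z|^{-2}).$$
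So at $\delta=0$ we have $\partial_\delta\tilde z=1+O(1/|z|)$ and $\partial_\delta\psi=O(|z|^{-2})$. Differentiating in $\delta$ and using holomorphy in $z$, we obtain
$$\partial_r\hat G_j(s;ir)=-\big[s(1+O(r^{-1}))+O(r^{-2})\big]\hat G_j(s;ir).$$

For each $s$ this is a scalar linear equation, so its solution vanishes either identically or nowhere. For $s<0$, a nonzero solution would grow exponentially, contrary to (16). For small $s>0$, formula (16) is positive at $r=1/s$. Fixing one large $r$, we conclude that
$$\hat G_j=0\ \text{ on }(-\infty,0),\qquad \hat G_j>0\ \text{ on some interval }(0,s_0).$$

**The contradiction.** For $s\ne0,-2\sigma_j$, equation (5) says $p_j\hat v_j=\hat G_j$, where
$$p_1(s)=\frac2\alpha(|1+s|^\alpha-1),\qquad p_2(s)=\frac2\alpha(1-|1-s|^\alpha).$$
Both symbols are positive on $(0,2)$. Thus $\hat v_j$ is continuous there, and positive on $(0,s_0)$.

Testing against dilated bump functions and using $v_j\in L^3$ gives $\int_\epsilon^{2\epsilon}\hat v_j\le C\epsilon^{1/3}$. So $\hat v_j$ is integrable at $0+$. No part of $\hat v_j$ is supported at $0$ or $-2$, since such a part would contribute a nondecaying term to $v_j$. Hence $\hat v_j$ is supported in $[0,\infty)$, and
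$$p_j\hat v_j=\hat G_j=\hat v_1*\hat v_2*\hat v_j\qquad\text{on }(0,2).$$
At a first zero of $\hat v_1\hat v_2$ in $(0,2)$, both convolutions would be positive. So both functions are positive throughout $(0,2)$. By Fatou's lemma and continuity, $\hat G_2(2)>0$.

On the other hand, the $B_2$ component of $Z$ tends to zero at both ends. By (7), its derivative is a nonzero constant times $e^{-2ix}G_2$. This gives $\hat G_2(2)=0$, a contradiction.

Thus $1/2\notin\mathcal Z$. Given a connected relatively compact domain of values of $\nu$ containing $1/2$, choose a large $r$ with $S(ir,1/2)\ne0$. By the identity theorem in $z$, the points of $\mathcal Z$ in that domain are zeros of the holomorphic function $S(ir,\cdot)$. We have proved the following.

**Proposition 3.** *The set $E_\alpha=\{2\beta\in\mathbb R:\ \frac12+i\beta\in\mathcal Z\}$ does not contain $0$ and has no finite accumulation point.*

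#### 4.2.2. Zeros of the jump

We use two standard facts about a holomorphic function $H$ with $|H|\le1$.

**(A)** Let $H$ be defined on the rectangle $-d<\operatorname{Re}\zeta<T+d$, $|\operatorname{Im}\zeta|<w$. Fix $p>\pi/(2w)$ and a small $\epsilon>0$. Then
$$\max_{|\zeta-\xi|\le\epsilon}\log|H(\zeta)|\ge Ce^{p\xi}\log|H(0)|\qquad(0\le\xi\le T),$$
with $C$ independent of $H$, $T$ and $\xi$.

Indeed, the harmonic measure of this disc is bounded below on the segment $\operatorname{Re}\zeta=\xi$, $|\operatorname{Im}\zeta|\le\pi/(2p)$. Comparison with $\cos(p\operatorname{Im}\zeta)\sinh(p(\operatorname{Re}\zeta+d))$ shows that it is at least $ce^{-p\xi}$ at $0$. The two-constants theorem gives (A).

**(B)** Let $H$ be defined on a fixed domain, with $\max|H|\ge e^{-M}$ on a fixed compact subset and $M\ge1$. On a fixed compact real segment $I$ in the domain, $\int_I\log(1/|H|)\le CM$. Along any zero-free subinterval of $I$, the argument of $H$ changes by at most $CM$.

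Indeed, by the Jensen and Borel–Carathéodory inequalities, near $I$ we can write $H=e^{H_1}\prod(\zeta-\zeta_n)$, with at most $CM$ factors and $|\operatorname{Re}H_1|+|H_1'|\le CM$.

**Choice of constants.** Fix $\nu=\frac12+i\beta\notin\mathcal Z$ and a corresponding $\theta$. Choose, in this order,
$$p_*>\frac\pi{2\theta},\qquad\kappa=\frac1{2p_*},\qquad p_0=\frac{1-\kappa/2}{1-\kappa}>1.$$
Then choose $\eta$ so that $\pi/(\pi-2\eta)<p_0$. This fixes $z_0$ and $L_0$.

Pick $j$ and $z_*=ir_*$, with $r_*\ge2z_0$, such that $S_j(z_*,\nu)\ne0$. By Proposition 2, for every sufficiently small $m_0\le1/r_*$,
$$|F_j(m,z_*,\ell)|\ge c>0\qquad(0<m\le m_0,\quad L_0/m\le\ell\le\infty).\tag{17}$$
Fix such an $m_0$ and any $L_1\ge2L_0$. In the rest of this subsection, constants may depend on both. Put
$$H_\mu(m,\ell)=F_j\big(m,(i\pi+\mu)/m,\ell\big).$$
For real $|\mu|\le1/4$, we follow $\arg H_\mu$ around the boundary of the region
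$$\ell_1\le\ell\le\ell_2:=\ell_1+\ell_1^{1-\kappa/8},\qquad L_1/\ell\le m\le m_0.\tag{18}$$

**The side $m=L_1/\ell$.** Let $y^\circ$ solve (13) with $\mathcal R$ omitted. By (14), $\|y-y^\circ\|\le Cm$. Use $mx$ as the variable, divide $A_j$ by $m^{\nu_j}$, and divide $B_j$ by $m^{\nu_j}e^{2i\sigma_j\ell}$. The truncated problem then no longer depends on $\ell$. Hence
$$H_\mu(m,\ell)=m^{\nu_j}e^{2i\sigma_j\ell}\big(F^\circ(\mu)+O(m)\big),\tag{19}$$
with $F^\circ$ continuous.

The function $F^\circ$ never vanishes, because the truncated solution satisfies (8) on both sides of $0$. On the left, $B_j$ is bounded and $B_j'=-\nu_j(m+o(1))B_j$ at $-\infty$, so $B_j=0$. On the right, $B_j(\ell)=e^{2i\sigma_j\ell}A_j(\ell)\ne0$, so $B_j(0+)\ne0$.

The change of argument along this side is therefore $2\sigma_j(\ell_2-\ell_1)+O(1)$.

**The side $m=m_0$.** By (17) and holomorphy in $z$, the function $\mu\mapsto H_\mu(m_0,\infty)$ is not identically zero. Choose a compact interval $I_0\subset[-1/4,1/4]$ of positive length on which it has no zeros. By Proposition 2, $H_\mu(m_0,\ell)$ converges to it uniformly on $I_0$ as $\ell\to\infty$. For $\mu\in I_0$, the change of argument along this side is $o(1)$.

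**The sides $\ell=\ell_1$ and $\ell=\ell_2$.** We bound $H_\mu$ from below near each point $m_n=e^{-n}m_0\ge L_1/\ell$.

First let $m_n\ge\ell^{\kappa-1}$. Apply (A) to $F_j(m_n,\cdot,\ell)$ in the variable $\zeta=\log(z/z_*)$, with
$$w=\pi/2-\eta,\qquad T=\log\frac{\pi}{m_nr_*},\qquad d=\log\frac4\pi.$$
This rectangle lies in regime (I). Using (17), we get
$$\max_{\mu\in\mathbb C,\ |\mu|\le1/8}\log|H_\mu(m_n,\ell)|\ge-Cm_n^{-p_0}.$$
Apply (B) on the disc $|\mu|<1/2$ and sum the geometric series:
$$\int_{-1/4}^{1/4}\ \sum_{m_n\ge\ell^{\kappa-1}}\log\frac1{|H_\mu(m_n,\ell)|}\,d\mu\le C\ell^{(1-\kappa)p_0}=C\ell^{1-\kappa/2}.$$
So the sum is at most $\ell^{1-\kappa/4}$, outside a set of $\mu$ of measure $O(\ell^{-\kappa/4})$.

Next let $m_n<\ell^{\kappa-1}$. Apply (A) to $H_\mu(\cdot,\ell)$ in the variable $\zeta=\log(m\ell/L_1)$, with
$$w=\theta,\qquad T=\log(m_0\ell/L_1),\qquad d=\log2.$$
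This rectangle lies in regime (II). By (19), the modulus at $\zeta=0$ is at least $c\ell^{-1/2}$. On a fixed small disc about the point corresponding to $m_n$, we therefore have
$$\max\log|H_\mu|\ge-C\ell^{\kappa p_*}\log\ell=-C\ell^{1/2}\log\ell.$$
There are $O(\log\ell)$ such points.

Now apply (B) on unit intervals of $\log m$ and add the results. If $\mu$ is outside the exceptional set and the side contains no zero, the change of argument along it is $O(\ell^{1-\kappa/4})$.

**The winding number.** For large $\ell_1$, we can choose $\mu\in I_0$ outside the exceptional sets of both $\ell_1$ and $\ell_2$. If the continuous function $H_\mu$ had no zero in (18), its total change of argument would vanish. This would give
$$2\ell_1^{1-\kappa/8}=O(\ell_1^{1-\kappa/4}),$$
which is false. Since $F_2=\bar F_1$ in this region, both jumps vanish at the zero. We have proved the following.

**Proposition 4.** *Let $\nu=\frac12+i\beta$ with $2\beta\notin E_\alpha$. Let $L_1$ be sufficiently large and $m_0$ sufficiently small. For every sufficiently large $\ell_1$, there are $\mu\in[-1/4,1/4]$ and $(m,\ell)$ in (18) such that $F(m,(i\pi+\mu)/m,\ell)=0$.*

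#### 4.2.3. Reconstruction of the impulses from the envelopes

At such a zero, $Y$ is continuous. Since $\omega\ge m>0$, the functions $Y$, $N$ and $u=u_1$ are integrable. Extend $u$ evenly about $\ell$. By Section 3 it solves (4). It is uniformly continuous, so it tends to zero at infinity.

**Regularity.** In the identity $u=U_1-iK*N_1$, the function $U_1$ has a bounded continuous derivative. On the range of $u$, the nonlinearity has Lipschitz constant $O(m)$. Taking differences shows that $u$ is Lipschitz. The same identity then gives $u\in C^1$, with $u'$ bounded.

**Decay.** We use a standard convolution argument, as in [14]. Write $u=K_m*(i\alpha\nu|u|^2u)$, where $\hat K_m=(|\xi|^\alpha-1+i\alpha\nu m)^{-1}$. The denominator has imaginary part $\alpha m/2$, so $K_m$ satisfies (6), with constants depending on $m$. Thus $v=|u|+|u'|$ obeys
$$v\le C|K_m|*(|u|^2v).$$
The weights $w_\epsilon=\epsilon+(1+|x|)^{-1-\alpha}$ satisfy $|K_m|*w_\epsilon\le Cw_\epsilon$, uniformly in $\epsilon>0$. Since $u\to0$, splitting off a large interval gives
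$$\sup(v/w_\epsilon)\le C+\tfrac12\sup(v/w_\epsilon).$$
Letting $\epsilon\to0$ proves (2).

**Shape.** Move the centre to the origin and put $\ell_*=\ell+\mu/m$. In this coordinate, the front and the core have intensities
$$|U_1(Y^f)|^2=\frac m{1+e^{m(|x|-\ell_*)}},\qquad |U_1(Y^c)|^2=m\Big(1+\frac{\cos((2-\beta m)x)}{\cosh(mx/2)}\Big).$$
By (15) and the bounds on $g$ and $K*N$,
$$|u|^2=|U_1(Y^0)|^2+O\big(m(m+e^{-cL_1})\big),$$
with constants independent of $m_0$ and $L_1$. Also $|\ell_*-\ell|\le\ell/(4L_1)$. Taking $L_1$ large and $m_0$ small in Proposition 4, we arrive at the following result.

**Theorem 1.** *Let $0<\alpha\le2$, let $\nu=\frac12+i\beta$ with $2\beta\notin E_\alpha$, and let $\varepsilon>0$. For every sufficiently large $W$ there are $m$ and $\ell_*$ with*
$$0<m<\varepsilon,\qquad m\ell_*>1/\varepsilon,\qquad|\ell_*/W-1|<\varepsilon,$$
*and an even $C^1$ solution $u$ of (4) that satisfies (2) and*
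$$\sup_{x\in\mathbb R}\left|\frac{|u(x)|^2}m-\frac{1+\cos((2-\beta m)x)\operatorname{sech}(mx/2)}{1+e^{m(|x|-\ell_*)}}\right|<\varepsilon.$$

For small $\varepsilon$, these solutions have $\|u\|_\infty^2\le3m$ and $\|u\|_2^2\ge m\ell_*/3$. The scaling factors of Section 2 have positive limits as $m\to0$. Together with Propositions 1 and 3, this gives the main result.

**Theorem 2.** *For every $0<\alpha\le2$ there is a set $E_\alpha\subset\mathbb R\setminus\{0\}$, with no finite accumulation point, for which the following statements hold.*

1. *Suppose that $P_r>0$ and $\gamma_r>0$, that $q=Q/P$ is not real, and that $q_r/|q_i|\notin E_\alpha$. Then (1) has infinitely many even impulses $e^{i\Omega_nt}\Phi_n(x)$, with*
$$\|\Phi_n\|_\infty\to0,\qquad\|\Phi_n\|_2\to\infty.$$
2. *Suppose that $P>0$ and $Q_r\ge0$. If $\gamma_r\le0$ or $Q_i=0$, then (1) has no impulse. Otherwise it has infinitely many, provided that $Q_r/|Q_i|\notin E_\alpha$.*

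## 5. Conclusion

We asked how far the localized impulses reported in [2] extend within the CFGL equation. With positive gain and a non-real ratio $Q/P$ outside a discrete family of rays, exact impulses exist for every order $0<\alpha\le2$. This includes the range $\alpha\le1/2$, where there is no ground state. For fixed coefficients of this kind, their width and mass have no upper bound, and their height has no positive lower bound. For real diffusion and saturating nonlinearity, Theorem 2 decides existence apart from the discrete set $E_\alpha$.

We have not decided whether $E_\alpha$ is empty. We make no claim of stability, since positive gain makes the zero background linearly unstable. The results concern equation (1), and transferring them to the discrete Hindmarsh–Rose network would require a separate argument.

## References

[1] V. E. Tarasov, G. M. Zaslavsky, Fractional dynamics of coupled oscillators with long-range interaction, arXiv:nlin/0512013.

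[2] A. Mvogo, A. Tambue, G. H. Ben-Bolie, T. C. Kofané, Localized numerical impulse solutions in diffuse neural networks modeled by the complex fractional Ginzburg–Landau equation, arXiv:1411.7983.

[3] L. M. Hocking, K. Stewartson, On the nonlinear response of a marginally unstable plane parallel flow to a two-dimensional disturbance, Proc. R. Soc. Lond. A 326 (1972).

[4] N. R. Pereira, L. Stenflo, Nonlinear Schrödinger equation including growth and damping, Phys. Fluids 20 (1977).

[5] A. Doelman, Breaking the hidden symmetry in the Ginzburg–Landau equation, Physica D 97 (1996).

[6] T. Kapitula, S. Maier-Paape, Spatial dynamics of time periodic solutions for the Ginzburg–Landau equation, Z. Angew. Math. Phys. 47 (1996).

[7] R. Cipolatti, F. Dickstein, J.-P. Puel, Existence of standing waves for the complex Ginzburg–Landau equation, arXiv:1404.6461.

[8] Y. Qiu *et al.*, Soliton dynamics in a fractional complex Ginzburg–Landau model, arXiv:1910.04370.

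[9] R. L. Frank, E. Lenzmann, Uniqueness of non-linear ground states for fractional Laplacians in $\mathbb R$, Acta Math. 210 (2013).

[10] X.-B. Lin, Using Melnikov's method to solve Silnikov's problems, Proc. Roy. Soc. Edinburgh A 116 (1990).

[11] M. D. Kruskal, H. Segur, Asymptotics beyond all orders in a model of crystal growth, Stud. Appl. Math. 85 (1991).

[12] I. Baldomá, M. Guardia, D. E. Pelinovsky, On a countable sequence of homoclinic orbits arising near a saddle-center point, arXiv:2412.01563.

[13] C. J. Amick, J. B. McLeod, A singular perturbation problem in needle crystals, Arch. Ration. Mech. Anal. 109 (1990).

[14] J. L. Bona, Y. A. Li, Decay and analyticity of solitary waves, J. Math. Pures Appl. 76 (1997).
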